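\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumitem,cite}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Mutating Epidemic Processes with Slow Relative Variation:\\ A Stability Threshold of Optimal Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a discrete-time SIS (susceptible-infected-susceptible) model with time-varying, heterogeneous rates on a directed network of $n$ agents. If every frozen linearization has spectral radius at most $1-\eps$, the healthy state is known to be globally exponentially stable (GES) under slow variation, but the speeds certified from $\eps$ and $n$ are exponentially small in $n$. We show that a polynomial speed is admissible when changes are measured relative to the current rates. Let $\nu$ bound the healing rate and the total infection rate of each agent per step, and let $\ell\le n$ bound the number of agents on a directed path. Then GES holds if no rate worsens by more than a factor $1+\kappa$ per step, where $\kappa<\eps^2/(14\nu\ell)$. Improvements may be arbitrarily abrupt, and the margin and the speed need only hold on average. For $\ell\ge3$ and $\eps\le\nu/40$ this threshold is optimal up to an absolute constant. For $\eps\le\nu/40$ and variation limited in both directions, we also determine the critical speed, up to absolute constants, for every forest and every 3-connected contact graph. It is $\eps/\lambda$ and $\eps^2/(\nu\lambda)$, respectively, where $\lambda$ is the length of a longest path.
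\end{abstract}

\section{Introduction}

The parameters of an epidemic rarely stay fixed. Pathogens mutate, contacts follow the seasons, and restrictions are imposed overnight and lifted in stages. Such changes are usually reported as percentages. It is therefore natural to ask by what percentage the rates may worsen per day before an epidemic that is below threshold on every single day can nevertheless persist.

SIS models on time-varying networks have been analyzed in continuous time \cite{pare18}, under arbitrary switching \cite{bokharaie}, and with periodic rates \cite{periodic}. Our starting point is the work of Par\'e, Gracy, Sandberg and Johansson \cite{source}. Their Theorem~2 treats heterogeneous spread over directed graphs. It states that the healthy state is globally exponentially stable (GES) if the linearizations $M(k)$ are bounded, satisfy $\rho(M(k))\le1-\eps$, and have sufficiently small increments $\|M(k+1)-M(k)\|$. The proof follows Desoer \cite{desoer} and, for $n$ agents, admits increments of order $\eps^{4n+2}$. The same argument is extended to competing viruses in \cite{multi}.

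Better bounds come from the freezing method for general linear systems. It admits speeds of order $\eps^{n+1}$ \cite{vinograd,eleuth}; see \cite{lasunsky} for difference equations. Other criteria, some of which allow unstable frozen matrices, depend on a bound for the transient growth of the frozen systems \cite{coppel,solo,liu}. On directed networks that growth can be exponential in $n$. For positive systems, the growth rate in the limit of slow variation is studied in \cite{benaim,monmarche}, for a fixed family of irreducible matrices. To our knowledge, none of these results certifies a relative speed that is polynomial in $\eps$ and $1/n$ uniformly over directed networks.

Our proofs use several known tools. These are the linear and diagonal Lyapunov functions of positive systems \cite{rantzer} and the expansion of a resolvent over simple paths \cite{giscard}. Lemma~\ref{lem:res} is in the spirit of entrywise perturbation theory for M-matrices \cite{xue,alfa}. Unstable positive systems with stable frozen matrices are well known \cite{mier}, and growth along a circuit of temporarily favorable sites appears in \cite{circuit}. What we add are the thresholds and their dependence on the network.

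\subsection*{Paper Contributions}
Let $\nu\le1$ bound the healing rate and the total infection rate of each agent per step, and let $\ell$ bound the number of agents on a directed path.
\begin{enumerate}[label=\roman*)]
\item We prove GES when the margin is $\eps$ and the rates worsen at relative speed $\kappa<\eps^2/(14\nu\ell)$, with no restriction on improvements. An additive term is also allowed, so the result contains \cite[Theorem~2]{source} and recovers the order given by the freezing method; see Theorem~\ref{thm:main}.
\item Without the additive term, the margin and the speed need only hold on average. Moreover, if the links above a fixed weight form a strongly connected graph, $\ell$ can be replaced by a multiple of its diameter; see Theorem~\ref{thm:avg}.
\item For variation limited in both directions and $\eps\le\nu/40$, we bound the critical speed of every contact graph from both sides; see Theorems~\ref{thm:graph} and~\ref{thm:sharp}. The bounds match up to absolute constants for forests and for 3-connected graphs. They also show that the relative threshold in i) has the optimal order for $\ell\ge3$; see Corollary~\ref{cor}.
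\end{enumerate}

\subsection*{Paper Outline}
Section~\ref{sec:prob} describes the model and proves a resolvent estimate. Section~\ref{sec:stab} gives the conditions for GES. Section~\ref{sec:opt} constructs slowly varying epidemics that persist, and Section~\ref{sec:con} lists what remains open. One proof is deferred to the Appendix.

\subsection*{Notations}
We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector, $J=\one\one^\top$, and $\rho(\cdot)$ for the spectral radius. Inequalities between vectors or matrices are entrywise. The Euclidean norm and its induced norm are denoted by $\|\cdot\|$. Paths never repeat a vertex, whereas walks may. A path of a nonnegative matrix $M$ from $i$ to $j$ is a sequence of distinct indices $i=i_0,\dots,i_p=j$ with $M_{i_{t-1}i_t}>0$ for $1\le t\le p$. We use freely that $\rho(M)$ is an eigenvalue of $M\ge0$ and is monotone in the entries of $M$ \cite[Chapter~8]{horn}.

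\section{Problem Formulation}\label{sec:prob}

In the model of \cite{source}, agent $i\in[n]$ has infection level $x_i(k)$, infection rate $\beta_i(k)$ and healing rate $\delta_i(k)$. The contact weights are $a_{ij}(k)$ and the sampling parameter is $h$. Setting $b_{ij}(k)=h\beta_i(k)a_{ij}(k)$ and $d_i(k)=h\delta_i(k)$, the dynamics read
\begin{equation}\label{eq:sis}
x_i(k+1)=(1-d_i(k))x_i(k)+(1-x_i(k))\sum_{j=1}^n b_{ij}(k)x_j(k).
\end{equation}
An agent may represent a group, and infection within a group ($b_{ii}>0$) is allowed, as in \cite{source}.

\begin{assum}\label{as}
There is $\nu\in(0,1]$ such that $b_{ij}(k)\ge0$, $\sum_jb_{ij}(k)\le\nu$ and $0\le d_i(k)\le\nu$ for all $i,j,k$.~$\blacksquare$
\end{assum}
For $\nu=1$ these are the standing assumptions of \cite{source}. Keeping $\nu$ as a parameter makes our conditions scale correctly with $h$. Define
\[
L(k)=[b_{ij}(k)]-\diag(d_i(k)),\qquad M(k)=I+L(k).
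\]
The matrix $M(k)$ is nonnegative with row sums in $[1-\nu,1+\nu]$. Hence $|\rho(M(k))-1|\le\nu$, and any margin $\eps$ satisfies $\eps\le\nu$.

\begin{lem}\label{lem:comp}
Under Assumption~\ref{as}, the set $[0,1]^n$ is invariant, and on this set
\[
(1-\|x(k)\|_\infty)M(k)x(k)\le x(k+1)\le M(k)x(k).\quad\blacksquare
\]
\end{lem}
\textit{Proof:} The right side of \eqref{eq:sis} lies between $0$ and $x_i+(1-x_i)=1$. The two inequalities follow from $1-\|x\|_\infty\le1-x_i\le1$.~$\square$

The healthy state $x=0$ is \emph{GES} if there are $\alpha>0$ and $\omega\in[0,1)$ such that $\|x(k)\|\le\alpha\omega^{k-k_0}\|x(k_0)\|$ for all $k\ge k_0\ge0$ and $x(k_0)\in[0,1]^n$.

We say that the rates \emph{worsen at relative speed at most} $\kappa_k\ge0$ at step $k$ if
\begin{equation}\label{eq:rel}
b_{ij}(k+1)\le(1+\kappa_k)b_{ij}(k),\qquad d_i(k)\le(1+\kappa_k)d_i(k+1)\qquad\text{for all }i,j.
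\end{equation}
Infection rates may fall, and healing rates may rise, by any amount. The second inequality gives $-d_i(k+1)\le-d_i(k)+\nu\kappa_k\le-(1+\kappa_k)d_i(k)+2\nu\kappa_k$. Thus \eqref{eq:rel} implies the case $\sigma=0$ of
\begin{equation}\label{eq:var}
L(k+1)\le(1+\kappa_k)L(k)+2\nu\kappa_kI+\sigma J,\qquad \sigma\ge0.
\end{equation}
The hypothesis $\|M(k+1)-M(k)\|\le\sigma$ of \cite{source} also implies \eqref{eq:var}, with $\kappa_k=0$. We address two questions.
\begin{enumerate}[label=(\roman*)]
\item\label{q1} Which speeds in \eqref{eq:var} guarantee GES, given a margin for the frozen matrices?
\item\label{q2} At what relative speed can the epidemic persist, and how does this depend on the network?
\end{enumerate}

\subsection*{Preliminaries}
The resolvent of a nonnegative matrix can be exponentially large in the length of its paths. The next lemma shows that its logarithmic sensitivity is only linear in that length.

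\begin{lem}\label{lem:res}
Let $M\ge0$, $r\ge\rho(M)$, $\theta>0$ and $a\ge0$, and put $R(z)=(zI-M)^{-1}$.
\begin{enumerate}[label=\roman*)]
\item If every path of $M$ from $i$ to $j$ has at most $\ell_{ij}$ vertices, then
\[
R_{ij}(r+\theta)\le(1+a/\theta)^{\ell_{ij}}R_{ij}(r+\theta+a).
\]
\item If every path of $M$ has at most $\ell$ vertices and $\sum_{j\ne i}M_{ij}\le\nu$ for all $i$, then
\begin{equation}\label{eq:g}
\|R(r+\theta)\|_\infty\le g:=\sum_{p=0}^{\ell-1}\frac{\nu^p}{\theta^{p+1}}.\quad\blacksquare
\end{equation}
\end{enumerate}
\end{lem}
\textit{Proof:} For $z>r$ we have $R(z)=\sum_{t\ge0}z^{-t-1}M^t\ge0$, so $R_{ij}(z)$ is a sum over walks from $i$ to $j$. For $S\subset[n]$, let $R^S$ be the resolvent of the principal submatrix obtained by deleting the indices in $S$. This submatrix also has spectral radius at most $r$. Cutting a walk at its last visit to $i$ gives $R_{ij}=R_{ii}\sum_{l\ne i}M_{il}R^{\{i\}}_{lj}$ for $j\ne i$. By iteration,
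\begin{equation}\label{eq:path}
R_{ij}(z)=\sum_{(i_0,\dots,i_p)}\ \prod_{t=1}^pM_{i_{t-1}i_t}\ \prod_{t=0}^pR^{\{i_0,\dots,i_{t-1}\}}_{i_ti_t}(z),
\end{equation}
where the sum runs over the paths from $i$ to $j$.

Consider one diagonal factor $R^S_{vv}$. Cutting a closed walk at its returns to $v$ gives
\[
\varphi(z):=\frac1{R^S_{vv}(z)}=z-\sum_{t\ge1}f_tz^{1-t},
\]
where $f_t\ge0$ is the total weight of the walks from $v$ that avoid $S$ and first return to $v$ at step $t$. So $\varphi$ is positive and concave on $(r,\infty)$, which implies that $\varphi(z)/(z-r)$ is nonincreasing there. This quotient tends to $1$ as $z\to\infty$. Consequently $(z-r)R^S_{vv}(z)$ is nondecreasing and at most $1$.

Each term of \eqref{eq:path} has at most $\ell_{ij}$ diagonal factors, so the monotonicity gives i). For ii), bound each diagonal factor by $1/\theta$, and note that the paths with $p$ edges starting at $i$ have total weight at most $\nu^p$.~$\square$

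\section{Stability Analysis}\label{sec:stab}

This section answers Question~\ref{q1}. We treat a uniform margin first, then a margin that holds on average, and finally a prescribed contact graph.

\subsection{Heterogeneous spread with one-sided variation}

\begin{thm}\label{thm:main}
Let Assumption~\ref{as} hold and let $\eps>0$. Suppose that, for all $k$,
\begin{enumerate}[label=\roman*)]
\item $\rho(M(k))\le1-\eps$;
\item every path of $M(k)$ has at most $\ell$ vertices (this always holds with $\ell=n$); and
\item \eqref{eq:var} holds with $\kappa_k=\kappa$.
\end{enumerate}
If
\begin{equation}\label{eq:main}
14\,\nu\ell\kappa+8n\sigma(2\nu/\eps)^{\ell-1}<\eps^2,
\end{equation}
then the healthy state of \eqref{eq:sis} is GES. In particular, under i) and ii), it is GES if the rates worsen at relative speed at most $\kappa<\eps^2/(14\nu\ell)$.~$\blacksquare$
\end{thm}

In words, restrictions may be imposed at once, provided that they are lifted by a fraction of order $\eps^2/(\nu\ell)$ per step and the margin is kept. No connectivity and no lower bound on the weights is needed. The case $\kappa=0$, $\ell=n$ is \cite[Theorem~2]{source}, with increments of order $\eps^{n+1}$.

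Condition \eqref{eq:rel} alone does not let an absent link appear, but the additive term does. Take $\kappa=\eps^2/(30\nu\ell)$ and $\sigma=\eps^2(\eps/(2\nu))^{\ell-1}/(16n)$, which satisfy \eqref{eq:main}. A weight starting from zero may then reach $\sigma((1+\kappa)^t-1)/\kappa$ after $t$ steps. Hence iii) lets it reach any size up to $\nu$ in
\[
O\big(\nu\ell\eps^{-2}(\ell\ln(2\nu/\eps)+\ln n)\big)
\]
steps. With the additive term alone, a weight of order $\nu$ takes exponentially many steps in $\ell$.

The theorem follows from a growth estimate.

\begin{prop}\label{prop}
Let Assumption~\ref{as} and \eqref{eq:var} hold, and let every path of every $M(k)$ have at most $\ell$ vertices. Let $s_k\in[-\nu,\nu]$ satisfy $\rho(M(k))\le1+s_k$ and $s_{k+1}\le s_k+3\nu\kappa_k$. Then, for all $\theta>0$ and $k\ge k_0$,
\[
\frac1n\|x(k)\|_1\le C\,\|x(k_0)\|_\infty\exp\sum_{t=k_0}^{k-1}\Big[s_t+\theta+\ell\Big(1+\frac{3\nu}\theta\Big)\kappa_t+n\sigma g\Big],
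\]
where $g$ is given by \eqref{eq:g} and $C=(2\nu+\theta)\,g\,e^{2\nu\ell/\theta}$.~$\blacksquare$
\end{prop}
\textit{Proof:} Define
\[
K_k=(s_k+\theta)I-L(k),\qquad u_k=\one^\top K_k^{-1},\qquad V_k=u_kx(k).
\]
The matrix $K_k^{-1}$ is the resolvent of $M(k)$ at $1+s_k+\theta$, so it is nonnegative. By Lemma~\ref{lem:res}~ii), the entries of $u_k$ sum to at most $ng$. The off-diagonal entries of $K_k$ are nonpositive and its diagonal entries are at most $2\nu+\theta$. Hence $u_kK_k=\one^\top$ implies $u_k\ge\one^\top/(2\nu+\theta)$. Therefore
\begin{equation}\label{eq:equiv}
\frac{\|x(k)\|_1}{2\nu+\theta}\le V_k\le ng\,\|x(k)\|_\infty.
\end{equation}
Moreover,
\begin{equation}\label{eq:frozen}
u_kM(k)=(1+s_k+\theta)u_k-\one^\top\le e^{s_k+\theta}u_k.
\end{equation}

Next we compare $u_{k+1}$ with $u_k$. Put $a_k=s_k-s_{k+1}+(3\nu+\theta)\kappa_k$, which is nonnegative by hypothesis. By \eqref{eq:var} and $s_k\le\nu$,
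\begin{align}
(1+\kappa_k)K_k&\le\big[(1+\kappa_k)(s_k+\theta)+2\nu\kappa_k\big]I-L(k+1)+\sigma J\nonumber\\
&\le K_{k+1}+a_kI+\sigma J.\label{eq:K}
\end{align}
Let $y=\one^\top(K_{k+1}+a_kI)^{-1}$. The resolvent is entrywise nonincreasing in its argument, so $0\le y\le u_{k+1}$ and $yJ\le ng\one^\top$. Multiplying \eqref{eq:K} by $y$ on the left and by $K_k^{-1}$ on the right gives $(1+\kappa_k)y\le(1+n\sigma g)u_k$. On the other hand, Lemma~\ref{lem:res}~i), applied to $M(k+1)$ with $r=1+s_{k+1}$, gives
\begin{equation}\label{eq:shift}
u_{k+1}\le e^{\ell a_k/\theta}y.
\end{equation}
Hence $u_{k+1}\le e^{\ell a_k/\theta+n\sigma g}u_k$. Together with Lemma~\ref{lem:comp} and \eqref{eq:frozen}, this yields
\[
V_{k+1}\le u_{k+1}M(k)x(k)\le\exp\big(s_k+\theta+\ell a_k/\theta+n\sigma g\big)V_k.
\]
Finally, $\sum_{t=k_0}^{k-1}a_t\le2\nu+(3\nu+\theta)\sum_{t=k_0}^{k-1}\kappa_t$ by telescoping. Iterating and using \eqref{eq:equiv} proves the claim.~$\square$

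\medskip
\noindent\textit{Proof of Theorem~\ref{thm:main}:} Apply Proposition~\ref{prop} with $s_k=-\eps$ and $\theta=\eps/2$. Since $\eps\le\nu$, we have $1+3\nu/\theta\le7\nu/\eps$ and $g\le(4/\eps)(2\nu/\eps)^{\ell-1}$. Every term in the exponent is thus at most
\[
\frac1{2\eps}\Big(-\eps^2+14\nu\ell\kappa+8n\sigma(2\nu/\eps)^{\ell-1}\Big),
\]
which is a negative constant by \eqref{eq:main}.~$\square$

\subsection{Average conditions and well-connected networks}

\begin{thm}\label{thm:avg}
Let Assumption~\ref{as} hold, and let \eqref{eq:var} hold with $\sigma=0$. Suppose that there are $\eps>0$ and $\kappa,C_0\ge0$ such that, for all $k\ge k_0\ge0$,
\[
\sum_{t=k_0}^{k-1}\rho(M(t))\le(1-\eps)(k-k_0)+C_0,\qquad\sum_{t=k_0}^{k-1}\kappa_t\le\kappa(k-k_0)+C_0.
\]
Suppose also that one of the following holds:
\begin{enumerate}[label=\alph*)]
\item every path of every $M(k)$ has at most $\ell$ vertices; or
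\item there are $w\in(0,\nu]$ and $\Delta\ge1$ such that, for every $k$, each ordered pair of agents is joined by a path of $M(k)$ with at most $\Delta$ edges, all of weight at least $w$; in this case put $\ell=2(\Delta+1)\ln(2\nu/w)$.
\end{enumerate}
If $\kappa<\eps^2/(14\nu\ell)$, then the healthy state of \eqref{eq:sis} is GES.~$\blacksquare$
\end{thm}

Thus periods above the epidemic threshold are tolerated, and so are occasional large jumps for the worse. If $\Delta=O(\ln n)$ and $\nu/w$ is bounded, case b) admits speeds of order $\eps^2/(\nu\ln n)$.

\medskip
\noindent\textit{Proof:} Let $s_k=\rho(M(k))-1\in[-\nu,\nu]$. The first hypothesis forces $\eps\le\nu$. By \eqref{eq:var},
\[
M(k+1)+\kappa_kI\le(1+\kappa_k)M(k)+2\nu\kappa_kI.
\]
Comparing spectral radii gives $s_{k+1}\le(1+\kappa_k)s_k+2\nu\kappa_k\le s_k+3\nu\kappa_k$. In case a), Proposition~\ref{prop} applies with $\theta=\eps/2$. Its exponent is at most
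\[
(-\eps/2+7\nu\ell\kappa/\eps)(k-k_0)+C_0(1+7\nu\ell/\eps),
\]
which proves GES.

In case b), note that the proof of Proposition~\ref{prop} used path lengths only for a uniform upper bound on $u_k$ and for \eqref{eq:shift}. It suffices to establish these two facts again. Fix $M=M(k)$, and let $\pi$ be its left Perron vector, which is positive by irreducibility. Normalize it so that $\min_j\pi_j=1$. If $i\ne j$ and $M_{ij}\ge w$, then $w\pi_i\le(\rho(M)-M_{jj})\pi_j\le2\nu\pi_j$. Hence $\max_j\pi_j\le Q:=(2\nu/w)^\Delta$. For $\theta>0$, put $U(\theta)=\one^\top((\rho(M)+\theta)I-M)^{-1}$. From $\pi/Q\le\one^\top\le\pi$ we get
\[
\frac{\pi_j}{Q\theta}\le U_j(\theta)\le\frac{\pi_j}\theta\le\frac Q\theta,
\]
which is the uniform bound. By the Neumann series, $U_j$ is a sum of log-convex functions of $\theta$, and so it is log-convex. Therefore, for $a\ge0$,
\[
\ln\frac{U_j(\theta)}{U_j(\theta+a)}\le\frac{2a}\theta\ln\frac{U_j(\theta/2)}{U_j(\theta)}\le\frac{2a}\theta\ln(2Q)\le\frac{\ell a}\theta.
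\]
Applied at time $k+1$, this is \eqref{eq:shift}.~$\square$

\subsection{Spread over a prescribed contact graph}

Let $H$ be a simple undirected graph on $[n]$ with at least one edge. The system is \emph{supported on} $H$ if $b_{ij}(k)=0$ whenever $i\ne j$ are not adjacent in $H$. The two directions of an edge may have different weights, including zero. A \emph{bridge} is an edge that lies on no cycle. We use three parameters of $H$:
\begin{itemize}
\item $\lambda$ is the largest number of edges on a path;
\item $m$ is the largest number of non-bridge edges on a path;
\item $c$ is the length of a longest cycle, with $c=0$ for a forest.
\end{itemize}
The system has \emph{two-sided speed at most} $\kappa$ if, for every $k$, \eqref{eq:rel} holds with $\kappa_k=\kappa$ and also holds with the times $k$ and $k+1$ exchanged.

\begin{thm}\label{thm:graph}
Let Assumption~\ref{as} hold and let $\eps>0$. Suppose that the system is supported on $H$, has two-sided speed at most $\kappa$, and satisfies $\rho(M(k))\le1-\eps$ for all $k$. If
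\begin{equation}\label{eq:graph}
\kappa\Big(\frac{2\lambda}\eps+\frac{16\nu m}{\eps^2}\Big)<1,
\end{equation}
then the healthy state of \eqref{eq:sis} is GES.~$\blacksquare$
\end{thm}

In words, only the edges that lie on cycles contribute to the term that is quadratic in the margin.

\medskip
\noindent\textit{Proof:} See the Appendix.~$\square$

\section{Optimality of the Thresholds}\label{sec:opt}

We turn to Question~\ref{q2}. Let $\kappa^*=\kappa^*(H,\eps,\nu)$ be the supremum of all $\kappa$ with the following property: the healthy state is GES for every system that is supported on $H$, satisfies Assumption~\ref{as} and $\sup_k\rho(M(k))\le1-\eps$, and has two-sided speed at most $\kappa$.

\begin{thm}\label{thm:sharp}
Let $0<\nu\le1$ and $0<\eps\le\nu/40$. For every graph $H$ with at least one edge,
\[
\Big(\frac{2\lambda}\eps+\frac{16\nu m}{\eps^2}\Big)^{-1}\le\kappa^*\le10^8\Big(\frac\lambda\eps+\frac{\nu c}{\eps^2}\Big)^{-1},
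\qquad\text{and also}\qquad \kappa^*\le\frac{300\,\eps}\lambda.
\]
The upper bounds are witnessed by periodic systems in which no trajectory starting in $(0,1]^n$ converges to the healthy state.~$\blacksquare$
\end{thm}

We have not tried to optimize the constants.

\medskip
\noindent\textit{Proof:} The lower bound is Theorem~\ref{thm:graph}. For the upper bounds we give a persistence criterion and two constructions. In both constructions, unspecified infection rates are zero and unspecified healing rates equal $2\eps$. They are instances of the model with $\beta_i=1$ and $a_{ij}=b_{ij}/h$.

\emph{Step 1: a persistence criterion.} Consider a $T$-periodic system and put $\Phi=M(T-1)\cdots M(0)$. Suppose that some agent $i$ has $\Phi_{ii}>1$ and $d_i(k)<1$ for all $k$. Choose $\zeta\in(0,1)$ with $(1-\zeta)^T\Phi_{ii}>1$. If $x_i(0)>0$, then $x_i(k)>0$ for all $k$ by \eqref{eq:sis}. If we had $\|x(k)\|_\infty\le\zeta$ for all large $k$, Lemma~\ref{lem:comp} would give $x_i((j+1)T)\ge(1-\zeta)^T\Phi_{ii}x_i(jT)$ for all large $j$. This contradicts $x_i\le1$. Hence $\limsup_k\|x(k)\|_\infty\ge\zeta$.

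The entry $\Phi_{ii}$ is a sum of nonnegative terms, one for each itinerary of $T$ steps from $i$ to $i$. A move from $j$ to $l$ at step $k$ contributes the factor $M_{lj}(k)$, and a stay at $j$ contributes $M_{jj}(k)$.

\emph{Step 2: a path.} Label the agents of a longest path $0,\dots,\lambda$. Let $\tau=\lceil1/(10\eps)\rceil$ and $N=\lambda\tau$. As $\eps\le1/40$, we have $1/(10\eps)\le\tau\le1/(8\eps)$. Let $\gamma$ be the continuous $4N$-periodic function that equals $1$ on $[0,N]$, equals $-1$ on $[2N,3N]$, and is affine on $[N,2N]$ and $[3N,4N]$. For $0\le i<\lambda$, set
\[
b_{i+1,i}(k)=\frac\eps2\,64^{\gamma(k)},\qquad b_{i,i+1}(k)=\frac\eps2\,64^{-\gamma(k)}.
\]
The row sums of $[b_{ij}(k)]$ are at most $33\eps\le\nu$, so Assumption~\ref{as} holds. A diagonal similarity makes all these weights equal to $\eps/2$, so $\rho(M(k))\le1-2\eps+\eps=1-\eps$. The two-sided speed is at most $e^y-1$, where $y=(2\ln64)/N\le84\eps/\lambda\le2.1$. On $[0,2.1]$ we have $e^y-1\le3.5y$, so the speed is at most $300\eps/\lambda$.

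Divide each of $[0,N)$ and $[2N,3N)$ into $\lambda$ blocks of $\tau$ steps. Consider the itineraries from $0$ that move forward once in each block of the first interval, move backward once in each block of the second, and otherwise stay. There are $\tau^{2\lambda}$ of them. Every move has weight $32\eps$ and every stay has weight $1-2\eps$. By Bernoulli's inequality,
\[
\Phi_{00}\ge\big[32\eps\tau(1-2\eps)^{2\tau}\big]^{2\lambda}\ge\big[3.2\,(1-4\eps\tau)\big]^{2\lambda}\ge1.6^{2\lambda}>1.
\]
By Step 1, $\kappa^*\le300\eps/\lambda$. This settles the case $c=0$.

\emph{Step 3: a cycle.} Let $c\ge3$ and $\Gamma=48000$, and suppose for now that $\eps\le\nu/(2\Gamma)$. Label the agents of a longest cycle by $\mathbb Z/c\mathbb Z$. Now let $\tau=4\lceil1/(16\eps)\rceil$, so that $1/(4\eps)\le\tau\le1/(4\eps)+4$. Let $\xi_i(k)$ be the distance between $i$ and $k/\tau$ on the circle $\mathbb R/c\mathbb Z$, and set
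\[
F_i(k)=1+\frac{\Gamma\max\{\xi_i(k)-3/4,\,0\}}{c-2},
\]
\[
b_{i+1,i}=20\eps,\qquad b_{ii}=\frac\nu2,\qquad d_i(k)=\frac\nu2+\eps\big(1+F_i(k)\big).
\]
Thus a zone of weak healing travels around the cycle with period $T=c\tau$. Since $\xi_i\le c/2$, we have $1+F_i\le2+3\Gamma/4<\Gamma$. Hence $d_i(k)<\nu$, and Assumption~\ref{as} holds. Each $d_i$ is at least $\nu/2$ and changes in one step by at most $\eps\Gamma/((c-2)\tau)\le12\Gamma\eps^2/c$. The two-sided speed is therefore at most $24\Gamma\eps^2/(\nu c)$.

To check the margin, fix $k$. An interval containing $j$ integers has length at least $j-1$, so the $j$th smallest of the distances $\xi_i(k)$ is at least $(j-1)/2$. Using this for $j=p+2$ with $1\le p\le c-2$, we obtain
\[
\prod_iF_i(k)\ge\prod_{p=1}^{c-2}\frac{\Gamma(2p-1)}{4(c-2)}\ge\Big(\frac\Gamma{2e}\Big)^{c-2}\ge20^{3(c-2)}\ge20^c.
\]
The second inequality follows by summing $\ln(2p-1)\ge\frac12\int_{2p-2}^{2p}\ln t\,dt$, which holds by concavity. The cycle block of $M(k)$ has characteristic polynomial
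\[
\prod_i\big(z-1+\eps+\eps F_i(k)\big)-(20\eps)^c.
\]
It is nonnegative at $z=1-\eps$ and strictly increasing for $z\ge1-\eps$. So it has no real root above $1-\eps$, and $\rho(M(k))\le1-\eps$.

Consider the itineraries from $0$ that, for each $0\le i<c$, move from $i$ to $i+1$ at some step in $[i\tau+\tau/4,\,i\tau+3\tau/4)$ and otherwise stay. There are $(\tau/2)^c$ of them. Whenever such an itinerary stays at $i$ at step $k$, we have $\xi_i(k)\le3/4$, and hence $M_{ii}(k)=1-2\eps$. Therefore
\[
\Phi_{00}\ge\big[10\eps\tau(1-2\eps)^\tau\big]^c\ge\big[2.5\,(1/2-8\eps)\big]^c>1.
\]
By Step 1, $\kappa^*\le24\Gamma\eps^2/(\nu c)$.

\emph{Step 4: combining the bounds.} If $c\ge3$ and $\eps>\nu/(2\Gamma)$, then $\lambda\ge c-1\ge2c/3$. The system of Step 2 then has speed at most $450\eps/c\le900\Gamma\eps^2/(\nu c)$. In all cases, the slowest of the systems constructed has a speed $\kappa$ with
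\[
\kappa\Big(\frac\lambda\eps+\frac{\nu c}{\eps^2}\Big)\le300+900\Gamma<10^8.\quad\square
\]

\begin{cor}\label{cor}
Let $0<\nu\le1$ and $0<\eps\le\nu/40$. Write $\asymp$ for equality up to absolute constant factors.
\begin{enumerate}[label=\roman*)]
\item If $H$ is a forest with at least one edge, then $\eps/(2\lambda)\le\kappa^*\le300\eps/\lambda$.
\item If $H$ is 3-connected or Hamiltonian, then $\kappa^*\asymp\eps^2/(\nu\lambda)$. In particular, for unrestricted directed networks of $n\ge3$ agents, $\kappa^*\asymp\eps^2/(\nu n)$.
\item For every integer $\ell$ with $3\le\ell\le n$, the threshold $\eps^2/(14\nu\ell)$ in Theorem~\ref{thm:main} and Theorem~\ref{thm:avg}~a) is optimal up to an absolute constant.~$\blacksquare$
\end{enumerate}
\end{cor}
\textit{Proof:} For a forest, $m=c=0$, which gives i). For ii), the lower bound in Theorem~\ref{thm:sharp} is at least $\eps^2/(18\nu\lambda)$, since $m\le\lambda$ and $\eps\le\nu$. Bondy and Locke \cite{bondy} proved that a 3-connected graph with a path of length $\lambda$ has a cycle of length at least $2\lambda/5$. A Hamiltonian graph has $c=\lambda+1$. In both cases the upper bound therefore has the same order. Unrestricted networks correspond to the complete graph. For iii), apply Theorem~\ref{thm:sharp} to a cycle of length $\ell$ together with $n-\ell$ isolated vertices.~$\square$

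\section{Conclusion}\label{sec:con}

We have shown that an SIS epidemic on a directed network with margin $\eps$ dies out exponentially when its rates worsen at a relative speed below $\eps^2/(14\nu\ell)$. For $\ell\ge3$ and $\eps\le\nu/40$, this order cannot be improved. Under two-sided variation, with the contact graph and $\nu$ fixed, the critical speed has order $\eps$ as $\eps\to0$ if the graph is a forest, and order $\eps^2$ otherwise.

Several questions remain. The bounds of Theorem~\ref{thm:sharp} need not match when $m$ is much larger than $c$, as for a long chain of triangles. Our cycle construction uses infection within groups, so the critical speed may differ if $b_{ii}=0$ is imposed. Finally, we make no claim of optimality for the additive term in Theorem~\ref{thm:main} or for Theorem~\ref{thm:avg}~b).

\section*{Appendix}
\subsection*{Proof of Theorem~\ref{thm:graph}}

\emph{Step 1: reduction.} By Lemma~\ref{lem:comp}, it suffices to prove uniform exponential decay for the linear system $x(k+1)=M(k)x(k)$, or for any linear system with entrywise larger matrices. The components of $H$ can be treated separately, so we assume that $H$ is connected.

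Add a constant $\eta\in(0,1]$ to $b_{ij}(k)$ and $b_{ji}(k)$ for every edge $\{i,j\}$ and every $k$. This preserves the two-sided speed bound. The derivation of \eqref{eq:var} from \eqref{eq:rel} did not use the bound on row sums, so \eqref{eq:var} still holds with $\sigma=0$, in both directions of time. The spectral radius is uniformly continuous on bounded sets, and \eqref{eq:graph} is strict. Taking $\eta$ small and decreasing $\eps$ slightly, we may therefore assume that the margin and \eqref{eq:graph} still hold, and that $M_{ij}(k)\ge\eta$ in both directions of every edge.

\emph{Step 2: the Lyapunov function.} Let $z=1-\eps/2$, $K_k=zI-M(k)$ and $R(k)=K_k^{-1}$. Every entry of $R(k)$ is at least $\eta^n$, by connectivity and the Neumann series. The entries are also bounded above uniformly in $k$, by Lemma~\ref{lem:res}~ii) with $\nu+n\eta$ in place of $\nu$. Define
\[
q_k(i,j)=\frac{R_{ij}(k)}{R_{ji}(k)},\qquad V(k,x)=\sum_jq_k(1,j)\,x_j^2.
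\]
Then $V(k,x)$ is equivalent to $\|x\|^2$, uniformly in $k$. (For symmetric $M(k)$ all the weights equal $1$, and $V$ is, up to a factor, the function used in \cite[Theorem~1]{source}.)

Fix $k$, write $M=M(k)$, and let $u$ and $v$ be the first row and the first column of $R(k)$. Then $uM\le zu$, $Mv\le zv$ and $q_k(1,j)=u_j/v_j$. By the Cauchy--Schwarz inequality,
\[
(Mx)_i^2\le(Mv)_i\sum_jM_{ij}\frac{x_j^2}{v_j}\le zv_i\sum_jM_{ij}\frac{x_j^2}{v_j}.
\]
Multiplying by $u_i/v_i$ and summing over $i$ gives
\begin{equation}\label{eq:contract}
V(k,M(k)x)\le z^2V(k,x)\le e^{-\eps}V(k,x).
\end{equation}

\emph{Step 3: factorization at bridges.} We suppress $k$. Let $\{e,f\}$ be a bridge whose removal splits the vertices into $S\ni e$ and its complement. Take $i\in S$ and $j\notin S$. Cut each walk from $i$ to $j$ at its last crossing of the bridge, and each walk from $j$ to $i$ at its first crossing. In the notation of Lemma~\ref{lem:res}, this gives
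\[
R_{ij}=R_{ie}M_{ef}R^S_{fj},\qquad R_{ji}=R^S_{jf}M_{fe}R_{ei}.
\]
A walk from $f$ to $j$ that never returns to $f$ avoids $S$, so $R_{fj}/R_{ff}=R^S_{fj}/R^S_{ff}$. Likewise, a walk from $j$ avoids $S$ until its first visit to $f$, so $R_{jf}/R_{ff}=R^S_{jf}/R^S_{ff}$. It follows that
\begin{equation}\label{eq:bridge}
q(i,j)=q(i,e)\,\frac{M_{ef}}{M_{fe}}\,q(f,j).
\end{equation}

Now fix $j$ and a path in $H$ from $1$ to $j$. Removing its bridges leaves subpaths with endpoints $(i_t,j_t)$, possibly with $i_t=j_t$. By \eqref{eq:bridge}, $q(1,j)$ is the product of the factors $q(i_t,j_t)$ and at most $\lambda$ ratios $M_{ef}/M_{fe}$.

Let $m_t$ be the largest number of edges on a path in $H$ from $i_t$ to $j_t$. No such path contains a bridge, because no bridge separates $i_t$ from $j_t$. Paths belonging to different $t$ are separated by a bridge, so they are vertex-disjoint. Longest such paths can therefore be joined by the removed bridges into a single path. Hence $\sum_tm_t\le m$.

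\emph{Step 4: variation of the weights.} Since $K_k=-(\eps/2)I-L(k)$, inequality \eqref{eq:var} gives
\[
(1+\kappa)K_k\le K_{k+1}+2\nu\kappa I.
\]
Multiply by $(K_{k+1}+2\nu\kappa I)^{-1}\ge0$ on the left and by $R(k)\ge0$ on the right. This shows that $(K_{k+1}+2\nu\kappa I)^{-1}\le R(k)$. Lemma~\ref{lem:res}~i), with $r=1-\eps$, $\theta=\eps/2$ and $a=2\nu\kappa$, then yields
\[
R_{il}(k+1)\le e^{4\nu\kappa\ell_{il}/\eps}R_{il}(k),
\]
where $\ell_{il}$ is the largest number of vertices on a path in $H$ between $i$ and $l$. The same bound holds with $k$ and $k+1$ exchanged.

If $i_t=j_t$, then $q(i_t,j_t)=1$ at all times. Otherwise $\ell_{i_tj_t}=m_t+1\le2m_t$, so $q(i_t,j_t)$ grows in one step by a factor of at most $e^{16\nu\kappa m_t/\eps}$. Each ratio $M_{ef}/M_{fe}$ grows by a factor of at most $(1+\kappa)^2\le e^{2\kappa}$. By Step 3,
\[
q_{k+1}(1,j)\le\exp\big(2\lambda\kappa+16\nu m\kappa/\eps\big)\,q_k(1,j)\qquad\text{for all }j.
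\]
Combining this with \eqref{eq:contract}, we obtain
\[
V(k+1,M(k)x)\le\exp\big(-\eps+2\lambda\kappa+16\nu m\kappa/\eps\big)\,V(k,x).
\]
The exponent is negative by \eqref{eq:graph}. Since $V(k,x)$ is uniformly equivalent to $\|x\|^2$, the healthy state is GES.~$\square$

\end{document}
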